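# Dimension Times Lag: Worst-Case Query Bounds for the Slowest Direction of the Canonical Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading eigenvector of the lagged autocovariance of a Langevin diffusion is the linear direction along which its stationary density is most metastable. Tolkowsky, Meidler and Zuk estimate it, under the name DA, from $N$ trajectories of $T$ steps, and leave open whether the $N\times T$ score evaluations can be amortized. We study this question with an oracle that returns an exact unit-time trajectory from any point, together with all derivatives of the density along it. Consider isotropic sub-Gaussian densities with a polylogarithmically Lipschitz score and one linearly visible slow mode. We prove that finding the direction to angle $\varepsilon$ at lag $\tau$ takes $\widetilde\Theta(d\tau/\varepsilon^2)$ calls in the worst case. The result requires $\tau/\varepsilon\le e^{cd}$, and a lag above $\exp(O((\log\log d)^2))$ times logarithmic factors. The lower bound allows adaptive restarts and $2^{d/128}$ free exact samples, while the upper bound uses plain independent trajectories. Two further results accompany it: (i) testing a fixed cutoff for the scalar readout SSA takes $\widetilde\Omega(d^2)$ calls in the worst case, even with polynomially many samples; and (ii) for isotropic densities with $L$-Lipschitz score and $L\tau=o(\log d)$, the autocovariance can be estimated to constant accuracy with $d^{o(1)}$ calls.

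## 1 Introduction

Metastability is a dynamical property of a density: it describes which regions a diffusion takes a long time to leave. Tolkowsky, Meidler and Zuk [1] measure it through the autocovariance $C(\tau)$ of the canonical diffusion. Their scalar readout SSA integrates its squared normalized trace, and their directional readout DA takes its leading eigenvectors. DA has a noise floor of order $\sqrt{d/N}$, so it needs about $d$ trajectories, each run up to the lag $\tau$. They raise the amortization of this cost as an open problem [1, Section 8].

Either factor could plausibly be wasteful. A score evaluation returns $d$ numbers, and $O(\log d)$ matrix–vector products find a well-separated eigenvector. Trajectories can be restarted near barriers, which avoids waiting for rare crossings. Static samples are also available, and they already determine the density.

We show that in the worst case none of this helps. Theorem 1 gives a lower bound of $d\tau/\varepsilon^2$ oracle calls, up to logarithms, for smooth isotropic densities whose autocovariance is essentially of rank one. It covers lags from a quasi-polylogarithmic threshold up to $e^{cd}$, and permits exponentially many free samples. The simple-pair estimator of [1] attains the bound (Proposition 1). The same construction gives a nearly quadratic lower bound for testing SSA (Theorem 2). At short lags the noise floor can be lowered exponentially in the dimension (Proposition 2).

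The hard densities contain two registers of coordinates that take turns being frozen. They can exchange roles only when a hidden Boolean function takes the same value on both. The slow direction is then the vector of linear coefficients of that function, and each evaluation of the function costs about $\tau$ calls. To freeze order $d$ coordinates with a small Hessian, we embed a kinetically constrained spin model in the potential.

## 2 Related Work

**Prior upper bounds.** The closest work is [1], which derives the null spectrum of one estimator and gives no lower bound over algorithms. For identity covariance, DA coincides with TICA [2] applied to the same diffusion, so our results cover both. Kook and Zhang [3] and Nakakita [4] bound the cost of estimating a static covariance by Markov chains. Koehler, Lee and Vuong [5] show that initializing at data makes sampling efficient when there are few slow modes. Exact samples settle both of these static tasks without queries, but they do not settle ours.

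**Prior lower bounds.** Query lower bounds are known for sampling log-concave [6] and non-log-concave [7] densities, for sampling with smoothed scores [8], and for eigenvectors from matrix–vector products [9]. Hsu, Kontorovich and Szepesvári [10] treat spectral-gap estimation from one path of a finite chain. Nearest in form to our bound are two results. Zhou and Suzuki [11] prove that log-Sobolev sampling needs a number of queries linear in the condition number. Ge, Lee and Lu [12] prove a bound nearly linear in $d/\varepsilon^2$ for normalizing constants. We borrow the ideas of hiding a rare region [7, 11] and of hiding biased bits in disjoint cells [12]. Neither result gives a product of dimension and relaxation time, or allows free exact samples. We know of no earlier query lower bound for DA or SSA.

**Prior constrained dynamics.** Our registers imitate the East model of Jäckle and Eisinger [13], whose spectral gap was bounded by Aldous and Diaconis [14]. Lemma 1 is a crude form of the bisection argument and tree comparison of Cancrini, Martinelli, Roberto and Toninelli [15, 16].

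## 3 Problem setup and the trajectory oracle

Let $d\ge3$, and let $f$ be a smooth positive density on $\mathbb R^d$ with mean zero and covariance $I_d$. Its canonical diffusion is
$$dX_t=\tfrac12\nabla\log f(X_t)\,dt+dW_t .$$
Write $C(\tau)=\mathbb E_f[X_\tau X_0^\top]$ and $\rho(\tau)=\operatorname{tr}C(\tau)/d$. SSA is $S(f)=\int_0^\infty\rho(t)^2dt$, and DA1 is the leading unit eigenvector $v_1(\tau)$ of $C(\tau)$.

Suppose the negative generator has discrete spectrum $0=\mu_1<\mu_2\le\cdots$, with orthonormal eigenfunctions $\psi_j$. By [1, Lemma 1],
$$C(\tau)=\sum_{j\ge2}e^{-\mu_j\tau}\alpha_j\alpha_j^\top,\qquad \alpha_j=\mathbb E_f[X\psi_j(X)].\tag{1}$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We fix a sufficiently large absolute constant $K$, and then a sufficiently large $K'$.

**Definition 1 (Trajectory oracle).** A *call* at a point returns a fresh exact path $(X_t)_{0\le t\le1}$ started there, with the values of $f$ and all its derivatives along the path. An *$(N,Q)$-algorithm* receives $N$ independent samples from $f$ and makes at most $Q$ adaptive calls. It may use randomness and unlimited computation.

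A call includes a score evaluation, so our lower bounds also apply to the score oracle.

**Definition 2 (Densities with one slow mode).** The class $\mathcal F(d,\tau,\Lambda)$ consists of the smooth positive densities with discrete spectrum such that:

- **(F1)** the mean is zero, the covariance is $I_d$, and $\mathbb E e^{\langle u,X\rangle}\le e^{K|u|^2}$ for all $u$;
- **(F2)** $\|\nabla^2\log f\|\le K\Lambda^2$ everywhere;
- **(F3)** $\mu_2\tau\le e^{-\Lambda}$, $\ \mu_3\tau\ge\Lambda$, and $|\alpha_2|\ge1/K$.

Since $\sum_j\alpha_j\alpha_j^\top=I_d$, every density in the class satisfies
$$\|C(\tau)-\alpha_2\alpha_2^\top\|\le e^{-\Lambda}.\tag{2}$$
Thus a suitable lag is known, DA1 has converged, and the eigengap is constant.

## 4 DA: a lower bound of dimension times lag

Let $\tau\ge1$ and $0<\varepsilon\le1/2$, and assume
$$\Lambda\ge\log(d\tau/\varepsilon),\qquad d\ge K'\Lambda,\qquad \tau\ge\Lambda^4\exp\!\big(K'(\log\log d)^2\big).\tag{3}$$
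The main case is $\Lambda=\log(d\tau/\varepsilon)$.

**Theorem 1 (Query lower bound for DA1).** *Assume (3). Consider an $(N,Q)$-algorithm with $N\le2^{d/128}$ that outputs a unit vector $\hat u$.*

*(i) If $\sin\angle(\hat u,v_1(\tau))\le\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F(d,\tau,\Lambda)$, then*
$$Q\gtrsim\frac{d\,\tau}{\varepsilon^2\Lambda^3}.$$

*(ii) For any $Q$, some $f\in\mathcal F(d,\tau,\Lambda)$ has*
$$\mathbb E\langle\hat u,v_1(\tau)\rangle^2\lesssim\frac1d\Big(1+\frac{Q\Lambda^3}{\tau}\Big).$$

(Proof: Appendix C.2.)

A random unit vector has mean squared overlap $1/d$. By part (ii), each further $\tau$ units of simulation add at most $O(\Lambda^3/d)$ in the worst case, however they are divided among trajectories.

## 5 SSA: a nearly quadratic lower bound for testing a cutoff

The experiments of [1] compare SSA with the cutoff $1.1$. This comparison is expensive even when the alternative is very far away.

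**Theorem 2 (Query lower bound for SSA).** *Let $S_0\ge1.1$, $\Lambda\ge\log(S_0d^2)$ and $d\ge K'\Lambda^3$. Suppose an $(N,Q)$-algorithm with $N\le e^\Lambda$ distinguishes $S(f)\le S_0$ from $S(f)\ge e^\Lambda$, with success probability at least $2/3$, among densities satisfying (F1) and (F2). Then $Q\gtrsim S_0d^2/\Lambda^4$.* (Proof: Appendix C.3.)

The factor $d^2$ comes from the trace normalization. One slow direction has weight about $1/d$ in $\rho$, so it affects SSA appreciably only when it persists for time $d^2$.

## 6 Algorithms at long and short lags

**Proposition 1 (Matching upper bound).** *Assume (3) and $f\in\mathcal F(d,\tau,\Lambda)$. Run $N=O(d/\varepsilon^2)$ independent stationary trajectories, using $N\lceil\tau\rceil$ calls. The leading eigenvector $\hat u$ of the symmetric part of $N^{-1}\sum_jX_0^{(j)}(X_\tau^{(j)})^\top$ satisfies $\sin\angle(\hat u,v_1(\tau))\le\varepsilon$ with probability at least $0.9$.* (Proof: Appendix D.)

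So Theorem 1(i) is tight up to the factor $\Lambda^3$. At short lags, the classical representation of correlations by the linearized flow (compare Helffer and Sjöstrand [17]) gives a much better estimator.

**Proposition 2 (A logarithmic noise floor at short lags).** *Let $f$ have mean zero, covariance $I_d$ and $\|\nabla^2\log f\|\le L$, with $L\ge1$. An $(N,N\lceil\tau\rceil)$-algorithm returns $\hat C$ such that, with probability at least $0.9$,*
$$\|\hat C-C(\tau)\|\lesssim e^{L\tau/2}\sqrt{(\log d)/N}.$$
(Proof: Appendix D.)

At constant accuracy and eigengap, the cost of DA1 for isotropic densities is therefore $d^{o(1)}$ when $L\tau=o(\log d)$. It can already be $d^{1-o(1)}$ when $L\tau=\exp(O((\log\log d)^2))$.

## 7 The hard densities

Fix integers $D\ge2$ and $k\ge1$, and put $n=2^D$. Let $d\ge d_0:=4n+k+7$ be large, and choose a barrier height $A\ge\max(k,10\log d)$. A point of $\mathbb R^d$ is written $(z,x)$, where the scalar $z$ is the *switch*. Let $\sigma_i$ be the sign of $x_i$, taken positive at zero, and let $\gamma$ be the standard normal density.

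**Walls.** Fix the following smooth functions. Those in the first three items take values in $[0,1]$.

- $\zeta$ is nondecreasing, zero on $(-\infty,0.2]$, and one on $[0.3,\infty)$.
- $\phi$ is even and unimodal, one on $[-0.3,0.3]$, and zero off $[-0.4,0.4]$.
- $\phi_+$ is unimodal, one on $[0.2,0.3]$, and zero off $[0.1,0.4]$. Put $\phi_-(z)=\phi_+(-z)$.
- $\vartheta\ge0$ is even, supported in $\{0.5\le|t|\le0.9\}$, and has $\int\vartheta\gamma=1$.

For $V\ge0$ supported in $[-0.4,0.4]$, set
$$R[V]=e^{-V}+\vartheta\int(1-e^{-V})\gamma .$$
Multiplying $\gamma$ by $R[V]$ erects the wall $V$ and places the displaced mass beside it.

**Registers.** There are two registers, $\mathcal R_+$ and $\mathcal R_-$. Each consists of a complete binary tree with $n$ *leaves* and three isolated *anchors*. Leaves and anchors are called *terminals*. Each vertex carries one coordinate. Put
$$t_i=1-\zeta(x_{\mathrm{pa}(i)}-2),\qquad p_i=\pi_i(x_i)\,R[At_i\phi](x_i).$$
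For the tree root and anchors of $\mathcal R_\pm$, the parent value $x_{\mathrm{pa}(i)}$ means $\mp z$. For terminals $\pi_i=\gamma$. For internal vertices $\pi_i(t)$ is the probability density proportional to $\gamma(t)(200D)^{-\zeta(t+2)}$.

Thus a wall obstructs the sign changes of a vertex unless its parent value is large. Call a vertex *locked* if all its proper ancestors within the register are negative. The *pattern* $\omega_\pm$ records the locked set of $\mathcal R_\pm$ and the signs on it. When $\pm z\ge-2$, we say that $\mathcal R_\pm$ is *held*. All its locked vertices then have $t_i=1$, so its pattern is effectively frozen.

A pattern is *large* if it has at least $n/2$ locked leaves, and *small* otherwise. A pair of patterns is *small* if both members are small.

**Keys and cells.** There are $k+2$ *keys*, each with density $p_i=\gamma R[\log(10k)\phi]$. The signs of the first $k$ form a word $b$. The product of the last two signs is the *twist*. The remaining $d-d_0$ coordinates are padding, with $p_i=\gamma$.

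A *cell* is a set of $x$ on which both patterns and all key signs are fixed. Its *address* is $(\omega_+,\omega_-,b)$. Define the cutoff
$$\chi(x)=\prod_{i\text{ locked or a key}}\zeta(|x_i|).$$

**The switch.** For $\chi\in[0,1]$, let
$$r_\pm(z;\chi)=R[A(1-\chi)\phi+A\chi\phi_\pm](z),\qquad r_0=\tfrac12(r_++r_-).$$
The profile $r_\pm$ always has a high wall at $z=\pm1/4$. Their average $r_0$ has no high wall when $\chi=1$. A single sample therefore cannot distinguish an open passage from a randomly oriented dead end.

The hidden data are a set $\mathcal T$ of pairs of patterns, a *password* $\kappa(\omega_+,\omega_-)\in\{\pm1\}^k$ for each pair, and a sign $\xi$ for each address. A cell has *type* $0$ if $(\omega_+,\omega_-)\in\mathcal T$ and $b=\kappa(\omega_+,\omega_-)$. Otherwise its type is the sign $\xi$ of its address times its twist.

**Definition 3 (Hard density).**
$$f_{\mathcal T,\kappa,\xi}(z,x)=\gamma(z)\,r_{\mathrm{type}(x)}(z;\chi(x))\prod_ip_i .\tag{4}$$

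**Proposition 3 (Regularity).** *Formula (4) defines a smooth positive probability density with discrete spectrum. Its mean and covariance do not depend on $(\mathcal T,\kappa,\xi)$, and the covariance is diagonal with entries $\asymp1$. After standardizing each coordinate, it satisfies (F1) and $\|\nabla^2\log f\|\lesssim A^2$.* (Proof: Appendix A.)

Spectral quantities and oracle calls will refer to the standardized density.

The two patterns are independent with a common law $P$ (Appendix A.1). A *labeling* is a $\pm1$-valued function $h$ of a pattern that changes sign when all locked terminal signs are reversed. Put
$$\mathcal T_h=\{(\omega,\omega'):h(\omega)=h(\omega')\},\qquad \hat h_i=\mathbb E_P[h\,\sigma_i\mathbf 1\{i\text{ locked}\}]\quad\text{for terminals }i.$$
Let $\Gamma=\exp(K_1\log^2D)$, with $K_1$ a large absolute constant, and let $M=k2^k+A^3\Gamma$.

**Proposition 4 (Slow spectrum).** *Let $h$ be a labeling, and let $\kappa,\xi$ be arbitrary.*

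*(i) If $\mathcal T=\mathcal T_h$, then, for a suitable sign of $\psi_2$,*
$$\mu_2\lesssim e^{-A/2},\qquad\mu_3\gtrsim1/M,\qquad|\alpha_2-\alpha(h)|\lesssim\sqrt M\,e^{-A/4}.$$
*Here $\alpha(h)$ has entries $a_i\hat h_i$ at the terminals of both registers and vanishes elsewhere. The factors $a_i\asymp1$ do not depend on $(h,\kappa,\xi)$ and are equal for all leaves.*

*(ii) If $\mathcal T$ consists of $\mathcal T_h$ and all pairs that are not small, then $\mu_2\gtrsim1/M$.*

(Proof: Appendix B.)

**Proposition 5 (Simulation by membership questions).** *Fix a set $\mathcal T^\circ$ of small pairs and an $(N,Q)$-algorithm with $N\le2^{n/8}$. There is a randomized procedure, accessing $\mathcal T$ only through membership questions, with the following properties whenever the small pairs of $\mathcal T$ are exactly $\mathcal T^\circ$. It asks $O(AQ2^{-k})$ questions on average. Its output is within total variation $2^{-n/4}$ of the algorithm's output on $f_{\mathcal T,\kappa,\xi}$ with uniformly random $\kappa,\xi$.* (Proof: Appendix C.1.)

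For Theorem 1 we take $n\asymp d$, and $2^k$ equal to $\tau$ up to logarithms. Finding DA1 then requires estimating $\hat h$. This takes about $d/\varepsilon^2$ values of $h$, each costing about $\tau$ calls.

## 8 Discussion

Under (3), the worst-case cost of DA1 on $\mathcal F(d,\tau,\Lambda)$ is $d\tau/\varepsilon^2$, up to a factor $O(\Lambda^3)$. In that regime the $\sqrt{d/N}$ noise floor of [1] reflects the difficulty of the problem itself.

**Scope and limitations.** These are worst-case results, and structured families may be much easier. The hard densities have many local maxima, although only one mode is slow at lag $\tau$. Theorem 1 concerns the eigenvector, and says nothing about the unimodality test that [1] applies afterwards. The upper bounds count units of exactly simulated time. A discretization with step $\Delta t$ spends $1/\Delta t$ score evaluations per unit, and we do not show that this extra factor is necessary. Our oracle does not supply scores of noised versions of $f$. We do not claim that Theorem 2 is tight.

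**Future directions.** It remains to locate the transition between $L\tau=o(\log d)$ and $L\tau=\exp(O((\log\log d)^2))$. A second question is whether access to a denoiser at all noise levels reduces the cost.

## References

1. S. Tolkowsky, O. Meidler, O. Zuk. Measuring and decomposing mode separation via the canonical diffusion. arXiv:2605.08777.
2. G. Pérez-Hernández, F. Paul, T. Giorgino, G. De Fabritiis, F. Noé. Identification of slow molecular order parameters for Markov model construction. arXiv:1302.6614.
3. Y. Kook, M. S. Zhang. Covariance estimation using Markov chain Monte Carlo. Preprint, 2024.
4. S. Nakakita. On sample complexity for covariance estimation via the unadjusted Langevin algorithm. arXiv:2601.21717.
5. F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
6. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
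7. Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
8. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
9. M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.
10. D. Hsu, A. Kontorovich, C. Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. NeurIPS, 2015.
11. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
12. R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. STOC, 2020.
13. J. Jäckle, S. Eisinger. A hierarchically constrained kinetic Ising model. *Z. Phys. B*, 1991.
14. D. Aldous, P. Diaconis. The asymmetric one-dimensional constrained Ising model: rigorous results. *J. Stat. Phys.*, 2002.
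15. N. Cancrini, F. Martinelli, C. Roberto, C. Toninelli. Kinetically constrained spin models. arXiv:math/0610106.
16. N. Cancrini, F. Martinelli, C. Roberto, C. Toninelli. Facilitated spin models: recent and new results. arXiv:0712.1934.
17. B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
18. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A: Regularity of the Hard Densities

This appendix records the structure of (4) and proves Proposition 3. In Appendices A and B we compute in the coordinates of Section 7.

### A.1 Sampling representation and locality

We have $e^{-V}\le R[V]\lesssim e^{-V}$, $\ R[V]=1$ off $(-1,1)$, and $\int(R[V]-1)\gamma=0$. For $|z|\le2$, the law $\prod_ip_i$ of $x$ does not depend on $z$. Call it $\nu_0$. It follows that (4) is the density produced by two stages:

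1. Draw $z\sim\gamma$, and then draw $x$ from $\prod_ip_i$, parents first.
2. If $|z|<1$, redraw $z$ on $(-1,1)$ with density proportional to $\gamma\,r_{\mathrm{type}(x)}(\cdot\,;\chi(x))$.

Only the second stage involves the hidden data.

Define the *outer part* $o_i$ to be $x_i$ if $|x_i|\ge1$, and $\sigma_i$ otherwise. Define $o_z$ likewise. On $[-1,1]$ each $\pi_i$ is proportional to $\gamma$. Hence $p_i-\pi_i$ is even, is supported in $[-1,1]$, and has integral zero. So neither the law of $o_i$ nor the mean of $x_i$ depends on the parent. Moreover, $p_i$ depends on the parent only through its outer part.

Consequently, **the outer parts are independent, and given them the $x_i$ are independent.** In particular $(\omega_+,\omega_-)\sim P\otimes P$, both under $f$ and under $\nu_0$.

Since $\int_{-\infty}^{-2}\gamma>0.02$, an internal vertex is positive with probability at most $1/(8D)$. A leaf is therefore unlocked with probability at most $1/8$. Markov's inequality and the uniformity of the leaf signs give
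$$P(\text{large})\ge\tfrac34,\qquad P(\omega)\le2^{-n/2}\quad\text{for each large }\omega.\tag{5}$$

Two points in different cells have opposite signs at a key, or at a vertex locked for both. This follows by induction on depth. Put
$$U(x)=\{(z',x'):\ \sigma_i(x)\,x_i'>-0.2\ \text{ for all }i\}.$$
On $U(x)$, the cutoff vanishes outside the cell of $x$. It equals the smooth function $\prod_i\zeta(\sigma_i(x)x_i')$, with the product over the keys and the vertices locked at $x$. All three profiles coincide when $\chi=0$. Thus **on $U(x)$, $f$ is smooth and depends on the hidden data only through the type of $x$.**

### A.2 Proof of Proposition 3

The ratio of $f$ to a Gaussian density is bounded above and below. The compact embedding of $H^1$ in $L^2$ therefore carries over from the Gaussian, and the spectrum is discrete.

*Derivatives.* Write the factors of $\chi$ as $1-u_i$, and put $s=\sum_iu_i$. A nonnegative function with bounded second derivative satisfies $(u_i')^2\lesssim u_i$. A product of all but at most two factors is at most $e^{2-s}$. Hence $|\nabla\chi|^2\lesssim se^{-2s}$, and the off-diagonal part of $\nabla^2\chi$ has Frobenius norm $O(se^{-s})$. The diagonal entries are $O(1)$. So $|\nabla\chi|+\|\nabla^2\chi\|\lesssim1$.

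The supports of $V$ and $\vartheta$ are disjoint, so
$$\log R[V]=-V+\log\Big(1+\vartheta\int(1-e^{-V})\gamma\Big).$$
Thus $\log R[At\phi](x_i)$ and $\log r_\pm(z;\chi)$ have first derivatives $O(A)$ and second derivatives $O(A^2)$ in their two arguments. The same follows for $\log r_0$. Also $(\log\pi_i)''=O(A)$. Each $p_i$ involves at most two coordinates, and each coordinate occurs in at most eight of the $p_i$. This gives
$$\|\nabla^2\log f\|\lesssim A^2,\qquad|\partial_i\log f|\lesssim A\quad\text{when }|x_i|\le1.\tag{6}$$

*Moments.* Let $\bar f$ be (4) with every cell given type $0$. Integrating out either twist key averages $r_+$ and $r_-$, and so gives the corresponding marginal of $\bar f$. Integrating out $z$ does the same. Every two-coordinate marginal omits one of these three coordinates, so $f$ and $\bar f$ have the same mean and covariance.

Reveal $o_z$ and then the $x_i$, parents first. The centered $x_i$ are martingale differences. They are therefore uncorrelated with each other and with $z\mathbf 1\{|z|>1\}$. Under $\bar f$, the variable $z\mathbf 1\{|z|\le1\}$ has mean zero given $x$, because $r_0$ is even. So the covariance is diagonal.

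The conditional densities $p_i$ and the density of $z$ are $\lesssim\gamma$ everywhere and $\gtrsim\gamma$ on $(-\infty,-2]$. Hence the variances are $\asymp1$, and the martingale differences are conditionally sub-Gaussian with an absolute constant. Multiplying their moment generating function bounds, and including $z$ by Cauchy–Schwarz, gives (F1) after standardization. Standardization changes Hessian bounds and Dirichlet forms only by constant factors. ∎

## Appendix B: The Slow Spectrum

We first show that a function of small energy is close to a function of the held pattern, and then identify the slow eigenfunction. Write $\mathcal E(F)=\mathbb E_f|\nabla F|^2$. By density it suffices to consider smooth $F$ with bounded gradient.

### B.1 Poincaré inequalities

We use three standard facts [18]. The Poincaré constant of a product is at most the largest constant of its factors. The Gaussian on a line or half-line has constant at most one. Reweighting a density by a function with $\sup/\inf\le B$ multiplies the constant by at most $B$.

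Suppose that a weight $p$ on an interval $J$ of length at most three satisfies $p(s)\lesssim p(t)$ for $s\le t$. By Cauchy–Schwarz,
$$p(s)(u(s)-u(t))^2\lesssim\int_J(u')^2p\qquad(s\le t).$$
Integrating against $ds\,p(t)\,dt$ shows that the normalized weight has Poincaré constant $O(1)$. If $J=[a,2]$ with $|a|\le1$, integrating over $s\in[a,1]$ and $t\in[1,2]$ gives
$$\int_a^1u^2p\lesssim\int_1^2u^2p+\int_a^2(u')^2p.\tag{7}$$
In particular, for every $B\ge0$, the weight $\gamma R[B\phi]$ has Poincaré constant $O(1)$ on $(0,1)$. By (7) and the Gaussian inequality on $(1,\infty)$, the same holds on $(0,\infty)$. Reflection covers the negative side.

**Lemma 1 (East inequality on a forest).** *Let independent variables be indexed by a finite forest in which each root-to-leaf path has at most $m$ vertices. Put $c_i=1$ at roots. Elsewhere, let $c_i$ be an indicator that depends on the parent's variable and has mean at least $q$. Then, with $\operatorname{Var}_i$ the variance in variable $i$ alone,*
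$$\operatorname{Var}H\le(3/q)^{\lceil\log_2m\rceil}\sum_i\mathbb E[c_i\operatorname{Var}_iH].$$

*Proof.* First consider a path. Split it into an initial half $I$ and a final half $J$, and let $c$ be the constraint of the first vertex of $J$. Then $\operatorname{Var}H=\mathbb E\operatorname{Var}_IH+\operatorname{Var}_J(\mathbb E_IH)$, and
$$q\operatorname{Var}_J(\mathbb E_IH)\le\mathbb E[c\operatorname{Var}_J(\mathbb E_IH)]\le2\mathbb E[c\operatorname{Var}_JH]+2\mathbb E\operatorname{Var}_IH.$$
So $\operatorname{Var}H\le(3/q)\,\mathbb E[\operatorname{Var}_IH+c\operatorname{Var}_JH]$. Induction on the two halves proves the claim for paths.

For a forest, order the vertices with parents first, and let $\mathcal H_j$ be the square-integrable functions of the first $j$ variables. The self-adjoint operator $\mathcal A=\sum_ic_i(1-\mathbb E_i)$ preserves each $\mathcal H_j$, and hence each $\mathcal H_j\ominus\mathcal H_{j-1}$. A function $H$ in the latter space has $\mathbb E_jH=0$. Apply the path inequality from the root to $j$, with all other variables fixed. This gives $\|H\|^2\le(3/q)^{\lceil\log_2m\rceil}\langle H,\mathcal AH\rangle$. Summing over these orthogonal invariant subspaces proves the lemma. ∎

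### B.2 Reduction to patterns

Put $z_*(x)=1/4$ in cells of type $+$, and $z_*(x)=-1/4$ in all other cells. The *side* of a point is $\varsigma=\operatorname{sign}(z-z_*)$.

**Lemma 2 (Reduction to patterns).** *For any hidden data, let $g_\pm(\omega)=\mathbb E_f[F\mid\pm z>1,\ \omega_\pm=\omega]$. Then*
$$\mathbb E_f\big(F-g_\varsigma(\omega_\varsigma)\big)^2+\mathbb E_{P\otimes P}\big[(g_+(\omega_+)-g_-(\omega_-))^2\,\mathbf 1_{\mathcal T}\big]\lesssim M\,\mathcal E(F).$$

*Proof.* **Step 1: away from the switch wall.** We show that
$$\mathbb E_f\big[(F-g_\pm(\omega_\pm))^2;\ \pm z>1\big]\lesssim A^3\Gamma\,\mathcal E(F).\tag{8}$$
By symmetry, take the plus sign. Work under $\nu=f(\cdot\mid z>1,\omega_+=\omega)$. Fixing a pattern fixes certain signs and nothing else, so the outer parts $o$ remain independent. Given $o$, the coordinates lying in $(-1,1)$ are independent, each with Poincaré constant $O(1)$. Hence
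$$\mathbb E_\nu\operatorname{Var}(F\mid o)\lesssim\mathbb E_\nu|\nabla F|^2.\tag{9}$$

Apply Lemma 1 to $\bar F=\mathbb E_\nu[F\mid o]$. Take as roots the switch, the keys, the padding and the locked vertices of $\mathcal R_+$. For every other vertex put $c_i=\mathbf 1\{x_{\mathrm{pa}(i)}\ge3\}$. Its parent is the switch, an unconditioned internal vertex, or an internal vertex conditioned to be positive. So $\mathbb E_\nu c_i\gtrsim1/D$. Paths have at most $D+2$ vertices, and therefore
$$\operatorname{Var}_\nu\bar F\le\Gamma\sum_i\mathbb E_\nu[c_i\operatorname{Var}_i\bar F].\tag{10}$$

Let $B_i$ consist of $i$ and its children in the sense of Section 7. For the switch, write $x_i=z$ and count the two tree roots and six anchors as children. Let $\mathcal G_i$ be generated by all $o_j$ with $j\ne i$ and all $x_j$ with $j\notin B_i$. Given $o$, the law of the coordinates outside $B_i$ does not involve $o_i$. Thus $o_i$ is independent of $\mathcal G_i$, and
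$$\bar F-\mathbb E_i\bar F=\mathbb E_\nu\big[F-\mathbb E_\nu[F\mid\mathcal G_i]\ \big|\ o\big].$$
By Jensen's inequality, $\mathbb E_\nu[c_i\operatorname{Var}_i\bar F]\le\mathbb E_\nu[c_i\operatorname{Var}(F\mid\mathcal G_i)]$.

Now condition on $\mathcal G_i$, with $c_i=1$. The law of $x_i$ is one of the following: $\pi_i$; the density $\pi_iR[A\phi]$ restricted to a half-line; a key law; or a Gaussian on $\mathbb R$ or $(1,\infty)$. By Appendix B.1, its Poincaré constant is $O(D+k)=O(A)$.

Given $x_i$ as well, the children lying in $(-1,1)$ are independent with constants $O(1)$. The derivative in $x_i$ of their conditional log-density is $O(A)$. Differentiating under the integral gives
$$\big|\partial_i\mathbb E[F\mid x_i,\mathcal G_i]\big|^2\lesssim\mathbb E[(\partial_iF)^2\mid x_i,\mathcal G_i]+A^2\operatorname{Var}(F\mid x_i,\mathcal G_i).$$
The law of total variance then yields
$$c_i\operatorname{Var}(F\mid\mathcal G_i)\lesssim A^3\sum_{j\in B_i}\mathbb E[(\partial_jF)^2\mid\mathcal G_i].$$
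Each coordinate lies in at most two blocks. Combining with (9) and (10), and averaging over $\omega$, proves (8).

**Step 2: near the switch wall.** Fix $x$. Up to constant factors, the weight $\gamma\,r_{\mathrm{type}(x)}$ is nonincreasing on $[-2,z_*]$ and nondecreasing on $[z_*,2]$. For types $\pm$, this holds because $\phi$ and $\phi_\pm$ are both maximal at $z_*$. For type $0$, it holds because $\phi_+\phi_-=0$, so that $r_0\asymp e^{-A(1-\chi)\phi}$.

Apply (7) and its reflection to $F-g_\pm(\omega_\pm)$, and integrate against $\nu_0$. Together with (8), this bounds the first term of the lemma.

**Step 3: through open passages.** Under $\nu_0$, put
$$\Delta(x)=\int_1^2\big(F(z,x)-F(-z,x)\big)\,dz,$$
and let $\bar\Delta$ be its average over the keys. By (8) and Jensen's inequality,
$$\mathbb E_{\nu_0}(\bar\Delta-g_++g_-)^2\lesssim A^3\Gamma\,\mathcal E(F).\tag{11}$$

Let $\Omega$ be the event that $(\omega_+,\omega_-)\in\mathcal T$ and all locked vertices have $|x_i|\ge0.3$. Given any pair in $\mathcal T$, it has probability at least $1-de^{-A}\ge1/2$.

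Fix non-key coordinates in $\Omega$. Let $\mathcal O$ be the event that $b$ is the password and all keys have magnitude at least $0.3$. Its probability is at least $2^{-k}(1-\frac{k+2}{10k})\ge2^{-k-1}$. Consequently,
$$2^{-k-1}\bar\Delta^2\le2\operatorname{Var}_{\rm keys}\Delta+2\,\mathbb E_{\rm keys}[\Delta^2;\mathcal O].$$
The keys have Poincaré constant $O(k)$, so the first term has $\nu_0$-mean $O(k\,\mathcal E(F))$. On $\mathcal O$ the type is $0$, $\chi=1$ and $r_0\ge1/2$. There $\Delta^2\lesssim\int_{-2}^2(\partial_zF)^2\gamma r_0\,dz$. It follows that
$$\mathbb E_{\nu_0}[\bar\Delta^2;\Omega]\lesssim k2^k\,\mathcal E(F).$$
Combining this with (11) and the conditional probability of $\Omega$ bounds the second term. ∎

### B.3 Proof of Proposition 4

Put $\ell=h(\omega_\varsigma)$.

**Lower bounds on eigenvalues.** In both parts $\mathcal T\supseteq\mathcal T_h$. Each class $\{h=j\}$ has $P$-probability $1/2$. Let $m_j$ be the mean of $g_+$ on that class. For independent $\omega,\omega'$ conditioned on the class,
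$$\mathbb E(g_+(\omega)-g_-(\omega'))^2=\mathbb E(g_+(\omega)-m_j)^2+\mathbb E(g_-(\omega')-m_j)^2.$$
Lemma 2 therefore gives
$$\mathbb E_P(g_\pm-m_h)^2\lesssim M\mathcal E(F),\qquad\mathbb E_f(F-m_\ell)^2\lesssim M\mathcal E(F).\tag{12}$$
Since $m_\ell\in\operatorname{span}(1,\ell)$, the min–max principle gives $\mu_3\gtrsim1/M$.

In part (ii), the pairs with $\omega$ large, $h(\omega)=1$ and $h(\omega')=-1$ also lie in $\mathcal T$. They have probability at least $3/16$. Lemma 2 and (12) then give $(m_1-m_{-1})^2\lesssim M\mathcal E(F)$. Hence $\operatorname{Var}_fF\lesssim M\mathcal E(F)$, which proves (ii). From now on $\mathcal T=\mathcal T_h$.

**Linear coefficients of $\ell$.** Let $\varphi$ be the constant one or a single coordinate. Average over the sign of a twist key on which $\varphi$ does not depend. This replaces $r_{\rm type}\,\ell$ by
$$h(\omega_+)\,\tilde r(z;\chi)+h(\omega_-)\,\tilde r(-z;\chi),\qquad\tilde r=\tfrac12\big(r_+\mathbf 1_{z>1/4}+r_-\mathbf 1_{z>-1/4}\big).$$
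The formula is also valid in cells of type $0$, because their two labels agree and $\tilde r(z;\chi)+\tilde r(-z;\chi)=r_0(z;\chi)$ almost everywhere. Thus
$$\mathbb E_f[\varphi\ell]=\tfrac12\,\mathbb E_+[\varphi\,h(\omega_+)]+\tfrac12\,\mathbb E_-[\varphi\,h(\omega_-)],$$
where $\mathbb E_\pm$ uses the profile $2\tilde r(\pm z;\chi)$ in (4).

For every $\chi$ we have $\int_{-1}^12\tilde r\gamma=\int_{-1}^1\gamma$. So $\mathbb E_\pm$ is an expectation under which $\mathcal R_\pm$ has its held law. This measure is invariant under reversing any terminal. By the oddness of $h$, the term $\mathbb E_\pm[\varphi\,h(\omega_\pm)]$ vanishes unless $\varphi$ is a terminal $x_i$ of $\mathcal R_\pm$. In that case it equals $\hat h_i\int|t|\gamma(t)R[A\phi](t)\,dt$.

Hence $\mathbb E_f\ell=0$, and after standardization $\mathbb E_f[X\ell]=\alpha(h)$. All leaves have the same variance by symmetry, so their factors $a_i$ agree.

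**The slow eigenfunction.** Define
$$H_\pm=h(\omega_\pm)\prod_{i\text{ locked in }\mathcal R_\pm}\zeta(|x_i|),\qquad w=\zeta\big(\chi\,\mathbf 1\{\mathrm{type}=+\}\big),$$
$$\Phi=w\,\zeta(z)+(1-w)(1-\zeta(-z)),\qquad u=\Phi H_++(1-\Phi)H_-.$$
As in Appendix A, these functions are smooth, $|u|\le1$, and $|\nabla u|\lesssim1$.

Exclude two events. The first is that some vertex with $t_i=1$ has $|x_i|\le0.3$. The second is that $r_{\rm type}(z;\chi)\le e^{-0.7A}$. Their total probability is at most $de^{-A}+e^{-0.7A}\lesssim e^{-A/2}$.

Off the first event, $H_\pm=h(\omega_\pm)$ whenever $\mathcal R_\pm$ is held. Next, $\Phi$ can differ from $\mathbf 1\{z>z_*\}$ only in these cases:

- the type is $\pm$ and $\pm z\in[0.2,0.3]$;
- the type is $+$, $\chi<0.3$ and $|z|\le0.3$;
- the type is $0$ and $|z|\le0.3$.

The first two cases belong to the second excluded event. In the third, both registers are held and their labels agree. So $u=\ell$ off the excluded events. There $u$ attains an extreme value, and hence $\nabla u=0$. We conclude that
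$$\mathbb E_f(u-\ell)^2+\mathcal E(u)\lesssim e^{-A/2}.$$

Since $\ell$ has mean zero and norm one, the Rayleigh quotient of $u-\mathbb E_fu$ gives $\mu_2\lesssim e^{-A/2}$. The component of $u$ on $\psi_3,\psi_4,\dots$ has squared norm $O(Me^{-A/2})$, and its constant component has squared norm $O(e^{-A/2})$. Thus $\|\ell-\psi_2\|\lesssim\sqrt Me^{-A/4}$ for a suitable sign. Finally, identity covariance gives $|\alpha_2-\alpha(h)|\le\|\psi_2-\ell\|$. ∎

## Appendix C: Query Lower Bounds

This appendix converts samples and calls into membership questions, and then bounds what those questions reveal.

### C.1 Proof of Proposition 5

The procedure draws $\kappa$ and $\xi$ uniformly. It gives the algorithm samples from $f^\circ=f_{\mathcal T^\circ,\kappa,\xi}$, and it answers calls exactly according to $f=f_{\mathcal T,\kappa,\xi}$.

**Samples.** Let $\mathcal Z$ be the set of type-$0$ addresses of $f$ whose pair is not small. Condition on $\kappa$ and on $\xi$ outside $\mathcal Z$. This determines $f$. Couple the samples from $f$ and $f^\circ$ through the same first stage in Appendix A.1.

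By (5), two samples share an address in $\mathcal Z$ with probability at most $N^22^{-n/2}\le2^{-n/4}$. Otherwise, the samples with addresses in $\mathcal Z$ receive independent uniform types $\pm$ under $f^\circ$. Averaging over these types makes their second stages independent with profile $r_0$, exactly as under $f$. At all other addresses the two densities agree. This proves the total variation bound.

**Calls.** Simulate a path in segments. At the start $(z,x)$ of a segment, look up the type of $x$, and run the diffusion until it leaves $U(x)$. By Appendix A.1, this one lookup determines $f$ and all its derivatives on $U(x)$.

To leave $U(x)$, some coordinate must cross from $0$ to $0.2$ or to $-0.2$. During that crossing its drift is $O(A)$, by (6), and its diffusion coefficient is $\asymp1$. For a small constant $c$, an exit within time $c/A$ therefore forces some Brownian coordinate to oscillate by a constant amount. A union bound gives probability $O(de^{-c'A/c})\le1/2$, with $c'$ absolute.

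So each segment lasts at least $c/A$ with conditional probability at least $1/2$, from any starting point. The total number $J$ of lookups satisfies $\mathbb EJ\lesssim AQ$.

**Passwords.** A lookup for a small pair needs no question. For any other pair, the procedure first checks whether $b$ is its password. Only if it is does the procedure ask whether the pair lies in $\mathcal T$. It never repeats a check or a question.

The samples and $\xi$ are independent of these passwords, and the run depends on them only through the outcomes of the checks. A check on a pair with fewer than $2^{k-1}$ previous checks therefore succeeds with conditional probability at most $2^{1-k}$. At most $2^{1-k}J$ pairs receive $2^{k-1}$ or more checks, and each pair yields at most one question. The expected number of questions is thus at most $2^{2-k}\,\mathbb EJ\lesssim AQ2^{-k}$. ∎

### C.2 Proof of Theorem 1

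**Parameters.** Take $A=10\Lambda$, and let $n\in(d/16,d/8]$ be a power of two. Let $k$ be the largest integer with $k2^k\le c\tau/\Lambda$, where $c$ is a small absolute constant. For $K'$ large, (3) gives
$$1\le k\le2\Lambda,\qquad d_0\le d,\qquad M\le2c\tau/\Lambda,\qquad2^k\gtrsim\tau/\Lambda^2,\qquad N\le2^{n/8}.$$
Apply Propositions 3 and 4, using $\tau\le e^\Lambda$. Every $f_{\mathcal T_h,\kappa,\xi}$ satisfies (F1), (F2) and the eigenvalue conditions of (F3). It also has $|\alpha_2-\alpha(h)|\lesssim e^{-\Lambda}$.

**A random labeling.** Fix $\eta\in(0,1]$, and draw $\theta$ uniformly from $\{\pm1\}^n$. Write $s_1,s_2,s_3$ for the anchor signs, and put $Z=\sum_{i\text{ a locked leaf}}\theta_i\sigma_i$.

On small patterns set $h=s_1s_2s_3$. Group the large patterns into pairs related by reversing all locked terminals. Independently for each such pair, choose opposite values of $h$ with
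$$\mathbb E[h(\omega)\mid\theta]=\tfrac12\big((1-\eta)s_1+\eta\operatorname{sgn}Z\big),\qquad\operatorname{sgn}0:=0.\tag{13}$$
Take $\mathcal T=\mathcal T_h$, with $\kappa,\xi$ uniform. The small pairs of $\mathcal T$ are deterministic, so Proposition 5 applies.

Small patterns contribute nothing to $\hat h$. By symmetry among the leaves, $\mathbb E[\hat h\mid\theta]$ has entry
$$\frac{\eta\,\theta_i}{2n}\,\mathbb E_P[\,|Z|;\ \text{large}\,]$$
at leaf $i$. Its entry at the first anchor is $\frac{1-\eta}2P(\text{large})$, and its other two entries vanish. By (5) and Khintchine's inequality, $\mathbb E_P[|Z|;\text{large}]\asymp\sqrt n$.

Hence $\mathbb E[\alpha(h)\mid\theta]$ has norm $\asymp1$. Let $u_\theta$ be its unit direction. On the $2n$ leaves, $u_\theta$ equals $\beta(\theta,\theta)/\sqrt{2n}$. The number $\beta\gtrsim\eta$ does not depend on $\theta$, and $\beta=1$ when $\eta=1$.

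Independence and (5) give
$$\mathbb E\big|\hat h-\mathbb E[\hat h\mid\theta]\big|^2\le2(n+3)2^{-n/2}\le e^{-3\Lambda}.$$
So this deviation is at most $e^{-\Lambda}$ on an event $G$ of probability at least $1-e^{-\Lambda}$. On $G$ we have $f\in\mathcal F(d,\tau,\Lambda)$.

The Davis–Kahan theorem [19] bounds the sine of the angle between leading eigenvectors by twice the operator norm of the perturbation divided by the eigengap. With (2), it gives
$$\sin\angle(v_1(\tau),u_\theta)\lesssim e^{-\Lambda}\le\varepsilon/d\qquad\text{on }G.\tag{14}$$

**Information.** Let $\hat u_\pm$ be the two leaf blocks of $\hat u$, and put
$$y=\frac{\hat u_++\hat u_-}{\sqrt{2(|\hat u_+|^2+|\hat u_-|^2)}},$$
with $y=0$ if both blocks vanish. Then $|y|\le1$. Restricting $\min_t|u_\theta-t\hat u|^2$ to the leaves gives
$$\sin^2\angle(\hat u,u_\theta)\ge\beta^2\big(1-\langle y,\theta\rangle^2/n\big).\tag{15}$$

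Now let $y$ be computed from the procedure of Proposition 5. Each question is answered by two values of $h$, so the procedure reads $O(Q\Lambda^3/\tau)$ values on average.

Compare (13) with the reference law that omits the term $\eta\operatorname{sgn}Z$. The means differ by at most $\eta/2$ and lie in $[-1/2,1/2]$. Each newly read independent value therefore contributes at most $\eta^2/3$ to the relative entropy. The reference law does not depend on $\theta$, so the chain rule bounds the mutual information:
$$I(\theta;y)\lesssim\eta^2Q\Lambda^3/\tau.$$
For any fixed $|y|\le1$, the sub-Gaussian bound gives $\mathbb E_\theta\exp(\langle y,\theta\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy then yields
$$\mathbb E\langle y,\theta\rangle^2\le4I(\theta;y)+2\lesssim1+\eta^2Q\Lambda^3/\tau.\tag{16}$$

**Part (i).** Choose $\eta=\min(1,K_2\varepsilon)$, with an absolute constant $K_2$ large enough that $\beta\ge2\varepsilon$. If $G$ holds and the algorithm succeeds, (14) gives $\sin\angle(\hat u,u_\theta)\le1.1\varepsilon$. By (15), this implies $\langle y,\theta\rangle^2\ge n/2$.

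For the simulating procedure, this last event has probability at least $\frac23(1-e^{-\Lambda})-2^{-n/4}\ge\frac12$. Since $n$ is large, (16) forces $\eta^2Q\Lambda^3/\tau\gtrsim n$, which is the claim.

**Part (ii).** Take $\eta=1$. By (14)–(16) and the total variation bound,
$$\mathbb E\big[\langle\hat u,v_1(\tau)\rangle^2;\ G\big]\lesssim\frac1d\big(1+Q\Lambda^3/\tau\big).$$
Since $G$ has probability at least $1/2$, some density in $G$ satisfies the stated bound. ∎

### C.3 Proof of Theorem 2

Take $A=10\Lambda$, and let $n\in[12\Lambda,24\Lambda)$ be a power of two. Then $N\le2^{n/8}$. Let $k$ be the largest integer with $k2^k\le cS_0d^2/\Lambda^2$, where $c$ is small. Here $\Gamma\lesssim2^D\lesssim\Lambda$. For $K'$ large we obtain
$$1\le k\le2\Lambda,\qquad d_0\lesssim\Lambda,\qquad M\le2cS_0d^2/\Lambda^2\le e^\Lambda,\qquad2^k\gtrsim S_0d^2/\Lambda^3.$$
Let $h=s_1$, the sign of the first anchor. We compare two choices of $\mathcal T$ with the same small pairs. Both satisfy (F1) and (F2).

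First take $\mathcal T=\mathcal T_h$. Proposition 4(i) gives $|\alpha_2|\gtrsim1$ and $\mu_2\lesssim e^{-5\Lambda}$. By (1),
$$S(f)\ge\frac{|\alpha_2|^4}{2d^2\mu_2}\ge e^\Lambda.$$

Next add all pairs that are not small. Proposition 4(ii) gives $\mu_2\gtrsim1/M$. The padding coordinates are independent Ornstein–Uhlenbeck processes, so $\rho(t)\le e^{-t/2}+(d_0/d)e^{-\mu_2t}$. For $c$ small, the triangle inequality in $L^2(dt)$ gives
$$\sqrt{S(f)}\le1+O(\Lambda\sqrt M/d)\le1+0.04\sqrt{S_0}\le\sqrt{S_0}.$$

The procedure of Proposition 5 thus has acceptance probabilities in the two cases that differ by at least $1/3-2\cdot2^{-n/4}\ge1/4$. Its two runs coincide until its first question. Hence $AQ2^{-k}\gtrsim1$, and $Q\gtrsim S_0d^2/\Lambda^4$. ∎

## Appendix D: Upper Bounds

Both upper bounds follow from standard concentration inequalities.

### D.1 Proof of Proposition 1

For a unit vector $u$, (F1) implies that $\langle u,X_0\rangle\langle u,X_\tau\rangle$ has sub-exponential norm $O(1)$. By Bernstein's inequality [19], an average of $N$ independent copies deviates from its mean by more than $t\le1$ with probability at most $2e^{-cNt^2}$.

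The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^d$ points. The estimator therefore has error $O(\sqrt{d/N})$ with probability at least $0.9$, once $N/d$ exceeds a large constant. By (2) the eigengap is $\gtrsim1$, and Davis–Kahan completes the proof. ∎

### D.2 Proof of Proposition 2

Let $J_t$ be the Jacobian of the stochastic flow. It solves
$$\dot J_t=\tfrac12\nabla^2\log f(X_t)\,J_t,\qquad J_0=I_d,$$
so it is determined by the oracle's answers and satisfies $\|J_t\|\le e^{Lt/2}$. Write $P_t$ for the semigroup. Integration by parts gives
$$\frac d{dt}C_{ij}(t)=-\tfrac12\,\mathbb E_f[\partial_jP_tx_i]=-\tfrac12\,\mathbb E_f[(J_t)_{ij}].$$
Hence $C(\tau)=I_d-\mathbb E_fY$, where $Y$ is the symmetric part of $\frac12\int_0^\tau J_t\,dt$. Since $L\ge1$, we have $\|Y\|\le e^{L\tau/2}$.

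Let $\hat C$ be $I_d$ minus the average of $Y$ over $N$ independent stationary trajectories. For independent centered symmetric matrices of norm at most $B$, the matrix Hoeffding inequality [20] bounds the probability that their average has norm at least $t$ by $2d\exp(-Nt^2/(8B^2))$. Taking $B=2e^{L\tau/2}$ proves the claim. ∎
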